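# Riemannian Laplace Approximation with a Sheared Monge Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Laplace Approximation sends Gaussian velocities through the exponential map of a chosen metric. The explicit metrics in use are known to be exact only for special targets or in the limit of infinite data. We construct an explicit metric that makes the approximation arbitrarily accurate for a fixed data set. It is the identity plus a matrix of rank at most two. It is built from pointwise evaluations of the log-posterior and its gradient, $K$ random layers that are drawn once, and a scaling obtained from one pilot geodesic. For every smooth positive density on $\mathbb R^D$, $D\ge2$, the expected total variation error can be made arbitrarily small. For smooth strongly log-concave posteriors with condition number $\kappa$ and $D\ge3$, error $\varepsilon$ is reached with $K=O(\kappa^6D\varepsilon^{-2}\log^2(\kappa D/\varepsilon))$ layers, whatever the number of observations. If the third derivative is also bounded, an explicit integrator attains this guarantee with polynomially many gradient evaluations and line searches, in exact arithmetic. The approximation has an explicit density, and the pilot geodesic estimates the marginal likelihood to the same accuracy.

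## 1 INTRODUCTION

A deterministic transformation of a Gaussian is a convenient form of approximate posterior. Its samples are independent, and when it is invertible their density is available. Normalizing flows obtain such a transformation by training. The Riemannian Laplace Approximation (RLA) of Bergamin et al. (2023) obtains one without training, as the exponential map of a metric. Its accuracy then depends on the choice of that metric.

Bergamin et al. used the Monge metric of Hartmann et al. (2022), a rank-one update of the identity by the gradient of the log-posterior. Yu et al. (2024) showed that this choice is biased even for Gaussian targets. They proposed the Fisher metric, which requires a linear solve at every step and is exact in certain large-data limits and for certain reparameterized Gaussian models. They left open how the Monge metric should be scaled, and asked for metrics that are both accurate and cheap.

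Later work marks the limits of what is known. David (2026) gives regression models in which the Fisher metric leaves a positive error for every base point and every Gaussian law of the velocities. Da Costa et al. (2026) prove that an exact metric exists for smooth positive densities, but they obtain it from an exact transport map, so it presupposes a solution of the inference problem. Outside the Riemannian setting, Katsevich and Katsevich (2026) construct polynomial transformations with error $O(D^{j+1}/N^j)$ for $N$ observations. These use $2j+1$ derivatives at the mode and require $D\ll N$.

We show that a metric that is cheap to evaluate can be arbitrarily accurate without any large-data limit. We add to a scaled metric of Monge form a cross term, the *shear*, which moves geodesics along level sets while preserving the posterior. The resulting approximation is universal for smooth positive densities when $D\ge2$ (Theorem 1). For smooth strongly log-concave targets with $D\ge3$ and fixed condition number, it needs a number of layers nearly linear in $D$ (Theorem 2). Under a third-derivative bound it can be computed at polynomial cost (Theorem 3). We know of no earlier polynomial guarantee in total variation for an explicit, training-free bijection of $\mathbb R^D$ over this class of targets.

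Several ingredients have precedents.

- The averaging mechanism is that of ergodic adiabatic invariants (Ott, 1979) and annealed importance sampling (Jarzynski, 1997; Neal, 2001; see Guo et al., 2025, for complexity bounds). Neal (2005, 2012) proposed deterministic versions on extended spaces, and Rotskoff and Vanden-Eijnden (2019) estimate densities of states along trajectories.
- Xu and Campbell (2025) freeze random measure-preserving maps and prove convergence in total variation for mixtures of them on an augmented space. Lee et al. (2021) approximate log-concave laws by flows with Gaussian padding. Our approximation is a single map with no auxiliary variables.
- Antisymmetric gradient drifts appear in Hwang et al. (1993), and Draxler et al. (2024) combine volume-preserving maps with a radial one.
- Our spectral gap proof uses a dual certificate, an idea that Kook and Vempala (2026) apply to hit-and-run.

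## 2 PRELIMINARIES

### 2.1 Riemannian Laplace Approximation

Write the posterior on $\mathbb R^D$ as $\pi=e^{-U}/Z$, with $U$ smooth and $Z<\infty$. Place the base point at the origin and normalize $U(0)=0$. Given a metric tensor $G$, the approximation $q$ is the law of
$$\theta=\operatorname{Exp}_0(v),\qquad v\sim\mathcal N(0,I).\tag{1}$$
Other velocity covariances correspond to linear changes of coordinates. We write $\mathrm{TV}(q,\pi)=\frac12\int|q-\pi|$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Riemannian geometry

We use the following standard facts (Petersen, 2016).

- If the Riemannian gradient of a function has norm one everywhere, its integral curves are unit-speed geodesics.
- A connected manifold is complete if the exponential map at one point is defined on the whole tangent space.
- A Euclidean hypersurface with principal curvatures $k_i$ has Ricci eigenvalues $k_i\sum_{j\ne i}k_j$.
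- On a compact connected manifold without boundary, with volume $\sigma$, the equation $\Delta u=f$ has a smooth solution whenever $f$ is smooth and $\int f\,d\sigma=0$. Every smooth $u$ satisfies Bochner's identity

$$\int(\Delta u)^2\,d\sigma=\int\big(\|\operatorname{Hess}u\|_F^2+\operatorname{Ric}(\nabla u,\nabla u)\big)\,d\sigma.\tag{2}$$

## 3 THE SHEARED MONGE METRIC

### 3.1 Construction

**Height.** Fix $t_0<T$ and a smooth function $h$ such that $I\preceq\nabla^2h\preceq LI$ and $h(\theta)=|\theta|^2/2$ for $|\theta|\le e^{t_0}$. For general targets we take $h=|\theta|^2/2$. For log-concave targets $h$ is a slight modification of $U$. The *height* of $\theta\ne0$ is $\eta(\theta)=\frac12\log(2h(\theta))$, and $\mathcal M_t=\{\eta=t\}$. The radial field
$$a=\lambda\theta,\qquad \lambda=\frac{2h}{\langle\theta,\nabla h\rangle},$$
increases the height at unit rate.

**Shear.** For an antisymmetric matrix $J$, the field $X_J=e^{U-h}J\nabla h$ is tangent to the sets $\mathcal M_t$. Let $\Xi$ be antisymmetric with independent standard normal entries above the diagonal. Draw, independently for $k=1,\dots,K$,
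$$J_k\sim\frac{\Xi}{\max(\|\Xi\|,\sqrt D)},\qquad s_k\sim\operatorname{Unif}[0,\tau],\qquad\tau=1/L.$$
Put $\ell=(T-t_0)/K$ and $t_k=t_0+k\ell$. Let $\beta_k$ be a smooth probability density supported inside $(t_{k-1},t_k)$, and define
$$b=a+\sum_{k=1}^Ks_k\,\beta_k(\eta)\,X_{J_k}.\tag{3}$$
At each point at most one term of the sum is nonzero.

**Scaling.** Call a smooth positive probability density $m$ on $\mathbb R$ *admissible* if it agrees near $-\infty$ with the density of $\log|v|$. Admissible densities are $L^1$-dense among probability densities. With $F$ the distribution function of $|v|$, set $\rho(t)=F^{-1}\big(\int_{-\infty}^tm\big)$. Then $\rho$ is an increasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$, it equals $e^t$ near $-\infty$, and $\rho^{-1}(|v|)$ has density $m$.

**The metric.** Set
$$G=(I-b\nabla\eta^\top)^\top(I-b\nabla\eta^\top)+\rho'(\eta)^2\,\nabla\eta\nabla\eta^\top.\tag{4}$$
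Expanding the product gives
$$G=I+\frac{|b|^2+\rho'(\eta)^2}{4h^2}\,\nabla h\nabla h^\top-\frac{b\nabla h^\top+\nabla h\,b^\top}{2h}.$$
When $h=U$, the first two terms are a scaled Monge metric. We call the approximation (1) with this metric RLA-S.

### 3.2 Principle and algorithm

For a unit vector $\omega$, let $\theta_t(\omega)$ solve $\dot\theta_t=b(\theta_t)$ with $\theta_t=e^t\omega$ for $t\le t_0$. Define its *weight* by $W_t(\omega)=|\mathbb S^{D-1}|\,e^{Dt-U(e^t\omega)}$ for $t\le t_0$, and afterwards by
$$\partial_t\log W_t(\omega)=\phi(\theta_t(\omega)),\qquad\phi=\operatorname{div}a-\langle a,\nabla U\rangle.\tag{5}$$

**Proposition 1.** *The tensor $G$ extends to a smooth complete metric on $\mathbb R^D$ with $G(0)=I$, and $\operatorname{Exp}_0$ is a diffeomorphism. For $\omega=v/|v|$ and $t=\rho^{-1}(|v|)$,*
$$\operatorname{Exp}_0(v)=\theta_t(\omega),\qquad q(\theta_t(\omega))=\frac{m(t)\,e^{-U(\theta_t(\omega))}}{W_t(\omega)}.\tag{6}$$

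By (6), the approximation is exact if $W_t(\omega)$ does not depend on $\omega$ and $m$ is proportional to it. The shears do not appear in $\phi$. They only move the geodesic around the level sets, so that the integral of $\phi$ averages out and becomes nearly the same for most geodesics. A single geodesic then reveals the right $m$. The curves do not depend on $m$, so this geodesic can be computed first.

**Algorithm 1** (RLA-S with tolerance $\varepsilon$).

1. Draw $(J_k,s_k)_{k\le K}$ and a uniform direction $\omega_0$, and keep them fixed.
2. Integrate the pilot geodesic. Set $\hat Z=\int_{-\infty}^TW_t(\omega_0)\,dt$ and $\hat m(t)=W_t(\omega_0)\mathbf 1_{t\le T}/\hat Z$.
3. Smooth $\hat m$ to an admissible $m$ with $\|m-\hat m\|_1\le\varepsilon$.
4. For each sample, draw $v\sim\mathcal N(0,I)$ and return $\operatorname{Exp}_0(v)$.

## 4 THEORETICAL BASIS

Throughout, $0<\varepsilon\le1/2$. The guarantee we prove is
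$$\mathbb E\,\mathrm{TV}(q,\pi)\le5\varepsilon,\qquad\mathbb E\,|\hat Z/Z-1|\le5\varepsilon,\tag{7}$$
where the expectation is over step 1. The distance is taken for each fixed metric, before averaging. By Markov's inequality, most individual metrics are therefore accurate. All proofs are in the Supplement.

### 4.1 General targets

**Theorem 1.** *Let $D\ge2$, let $U$ be smooth with $Z<\infty$, and take $h=|\theta|^2/2$ and $L=1$. There are $t_0$, $T$ and $K_0$, depending on $U$ and $\varepsilon$, such that (7) holds for all $K\ge K_0$.*

The base point is arbitrary, and the target may be multimodal or heavy-tailed. In particular, the theorem covers neural networks with smooth activations, Gaussian noise and Gaussian priors. It gives no useful bound on $K_0$.

### 4.2 Log-concave targets

Suppose that the origin is the MAP estimate and
$$I\preceq\nabla^2U\preceq\kappa I.\tag{8}$$
A translation and a rescaling bring every strongly log-concave posterior with condition number $\kappa$ to this form.

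We first make $U$ quadratic near its minimum. Fix a smooth convex $\zeta$ with $\zeta''\le2$, with $\zeta(x)=0$ for $x\le1/2$ and $\zeta(x)=x-1$ for $x\ge3/2$. Put
$$h=\tfrac12|\theta|^2+\varepsilon\,\zeta(V/\varepsilon),\qquad V=U-\tfrac12|\theta|^2.\tag{9}$$
We run Algorithm 1 with $U$ replaced by $h$, so that $X_J=J\nabla h$, and with
$$L=7\kappa,\qquad e^{2t_0}=\varepsilon/\kappa,\qquad e^{2T}=4D+4\log(1/\varepsilon).$$

**Theorem 2.** *Let $D\ge3$ and let $U$ be smooth and satisfy (8). With the choices above, (7) holds for the original $\pi$ and $Z$ whenever*
$$K\ge C\kappa^6D\,\varepsilon^{-2}\log^2(\kappa D/\varepsilon).$$

No derivative beyond the second enters this bound, and the target need not be close to any Gaussian.

### 4.3 Computation

In the setting of Theorem 2, one evaluation of $b$ costs one evaluation of $U$ and $\nabla U$ and one product with $J_k$. No linear system is solved. Random signed matchings can replace the dense matrices $J_k$. This reduces the product to $O(D)$ operations and multiplies the bound on $K$ by $D$ (Section 7.7).

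Nearby geodesics may separate quickly, so numerical integration needs its own analysis. Let $\mathcal R_t(x)$ be the point at which the ray through $x$ meets $\mathcal M_t$. Computing it is a line search. In layer $k$, replace the ODE by $P$ steps
$$x\leftarrow\mathcal R_{t_{k-1}}\big(x+(s_k/P)\,J_k\nabla h(x)\big),$$
followed by the move to $x'=\mathcal R_t(x)$, where $t\in(t_{k-1},t_k]$ is the required height. Above height $T$, move radially. Update the weight only at radial moves, multiplying it by
$$\Big(\frac{|x'|}{|x|}\Big)^D\,\frac{\lambda(x')}{\lambda(x)}\,e^{h(x)-h(x')}.\tag{10}$$

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\|\nabla^3U\|\le M$ everywhere. There is a fixed polynomial $\Gamma_0$ in $(D,\kappa,M,1/\varepsilon)$ such that, for $P\ge\Gamma_0K/\varepsilon$, this scheme defines a piecewise smooth bijection of $\mathbb R^D$ and satisfies (7). Formula (6), with $h$ in place of $U$ and the computed weight, gives the density of a sample up to a factor $1\pm\varepsilon$.*

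A sample costs $O(KP)$ gradient evaluations and line searches, in exact arithmetic. The pilot costs the same, plus a one-dimensional quadrature.

**Example.** Consider logistic regression with $D\ge3$, design matrix $\mathbf X$ and prior $\mathcal N(0,I)$. We can take $\kappa=1+\|\mathbf X\|^2/4$ and $M=\|\mathbf X\|^3$. Theorem 3 thus gives polynomial cost for every data set, including separable data and $D>N$. If $\|\mathbf X\|=O(1)$, as for normalized Gaussian designs with $N$ proportional to $D$, then $\tilde O(D/\varepsilon^2)$ layers suffice.

## 5 DISCUSSION AND CONCLUSIONS

**Main observation.** The finite-data error of RLA comes from the metrics that have been used, and an explicit rank-two metric can make it arbitrarily small. The number of layers controls the accuracy, as the length of a chain does in MCMC. The output is nevertheless a deterministic function of one Gaussian vector and comes with its density.

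**On the Monge metric.** Within the family (4), the scaling has a clear meaning. It matches the quantiles of the height to those of $|v|$, and one geodesic is enough to estimate it.

Scaling alone is insufficient. Without shears the geodesics of (4) are rays, so $q$ gives probability $1/2$ to every half-space bounded by a hyperplane through the origin. Take $U(\theta)=\sum_iu(\theta_i)$ satisfying (8), where the law proportional to $e^{-u}$ has positive mean. Then $\pi(\sum_i\theta_i>0)\to1$ as $D\to\infty$, and every scaling leaves an error of at least $1/2-o(1)$.

**Limitations.** The results are theoretical, and we report no experiments. The exponents in Theorems 2 and 3 are not optimized, and we claim no advantage over MCMC when only samples are needed. We do not show that the map is well conditioned, and we do not analyze rounding errors.

---

# Supplementary Materials

## 6 CONTENTS

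Sections 7.1 and 7.2 reduce (7) to concentration of the weights. Section 7.3 derives this concentration from a spectral gap for one layer. Sections 7.4 and 7.5 establish the gap and the estimates it needs. Sections 7.6–7.8 prove the three theorems.

We treat two settings together:

- **(G)** $h=|\theta|^2/2$, $L=1$, $D\ge2$, and $U$ is arbitrary.
- **(C)** $U=h$ and $D\ge3$.

For a map $\Phi$, we write $\mathrm d\Phi$ for its differential and $\Phi^*X=(\mathrm d\Phi)^{-1}X\circ\Phi$ for the pullback of a vector field. The derivative of a function $z$ along $X$ is written $Xz$.

## 7 PROOFS

### 7.1 Proposition 1

We have $\langle b,\nabla\eta\rangle=1$. If $x^\top Gx=0$, then $\langle x,\nabla\eta\rangle=0$ and hence $x=0$. So $G$ is positive definite. Near the origin $b=\theta$, $\nabla\eta=\theta/|\theta|^2$ and $\rho'(\eta)=|\theta|$, which gives $G=I$.

Since $Gb=\rho'(\eta)^2\nabla\eta$, the Riemannian gradient of $\rho\circ\eta$ is $b/\rho'(\eta)$, and it has norm one. The curves $\theta_t(\omega)$ are therefore geodesics with arc length $\rho(t)$.

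The height increases at unit rate along $b$ and its level sets are compact. Hence $(t,\omega)\mapsto\theta_t(\omega)$ is a diffeomorphism of $\mathbb R\times\mathbb S^{D-1}$ onto $\mathbb R^D\setminus\{0\}$. As $\operatorname{Exp}_0$ is the identity near the origin, it is a diffeomorphism of $\mathbb R^D$, and the metric is complete.

The Jacobian of $(t,\omega)\mapsto\theta_t(\omega)$ is $e^{Dt}$ for $t\le t_0$. By Liouville's formula, its logarithmic derivative in $t$ is $\operatorname{div}b$. Antisymmetry of $J$ gives $\operatorname{div}(f(h)J\nabla h)=0$ for every smooth $f$, so
$$\operatorname{div}b-\langle b,\nabla U\rangle=e^U\operatorname{div}(e^{-U}b)=e^U\operatorname{div}(e^{-U}a)=\phi.$$
Thus $W_t$ is $|\mathbb S^{D-1}|e^{-U}$ times the Jacobian. With $\omega$ uniform on the sphere,
$$\int fe^{-U}d\theta=\int_{\mathbb R}\mathbb E_\omega\big[f(\theta_t(\omega))W_t(\omega)\big]\,dt.\tag{11}$$
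Under $q$, the variables $t$ and $\omega$ are independent, with $t\sim m$ and $\omega$ uniform. This proves (6). ∎

### 7.2 Calibration

Let $Z_t=\mathbb E_\omega W_t$ and $R_t=W_t/Z_t$. By (11), $m^*(t)=Z_t/Z$ is the density of the height under $\pi$. In particular, $Z_t$ does not depend on the shears.

Let $\mu_t$ be the conditional law of $\pi$ on $\mathcal M_t$. Regarded as a function of the point $\theta_t(\omega)$, $R_t$ is the density of $\mu_t$ with respect to the law of $\theta_t(\omega)$.

**Lemma 1.** *Suppose that $\pi(\eta>T)\le\varepsilon$ and that $\mathbb E|R_t-1|\le\varepsilon$ for all $t\le T$, the expectation being over the shears and $\omega$. Then $\mathbb E\,\mathrm{TV}(q,\pi)\le4\varepsilon$ and $\mathbb E|\hat Z/Z-1|\le2\varepsilon$.*

*Proof.* Put $\tilde m=W_t(\omega_0)\mathbf 1_{t\le T}/Z$. The hypotheses give $\mathbb E\|\tilde m-m^*\|_1\le2\varepsilon$. Moreover,
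$$\|\hat m-\tilde m\|_1=|\hat Z/Z-1|\le\|\tilde m-m^*\|_1.$$
This proves the second claim and shows that $\mathbb E\|m-m^*\|_1\le5\varepsilon$. By (11),
$$2\,\mathrm{TV}(q,\pi)=\int\mathbb E_\omega|m-m^*R_t|\,dt\le\|m-m^*\|_1+\int m^*\,\mathbb E_\omega|R_t-1|\,dt.$$
Since $\mathbb E_\omega|R_t-1|\le2$ always holds, the last term has expectation at most $3\varepsilon$. ∎

### 7.3 Concentration of the weights

Fix a layer $k$. Write $\mathcal M=\mathcal M_{t_{k-1}}$, $\mu=\mu_{t_{k-1}}$, $r=e^{t_{k-1}}$ and $(J,s)=(J_k,s_k)$. Unlabelled norms of functions on $\mathcal M$ are those of $L^2(\mu)$.

For $t\in(t_{k-1},t_k]$, the layer defines a diffeomorphism $\Phi:\mathcal M\to\mathcal M_t$ that depends on $(J,s)$. Define $w$ by
$$\int f(\Phi x)\,w(x)\,\mu(dx)=\int f\,d\mu_t.$$
Then $\int w\,d\mu=1$ and $R_t(\Phi x)=w(x)R_{t_{k-1}}(x)$.

Write $\Phi_s$ for the map of the full layer, that is for $t=t_k$, and let $Y_s=(\mathrm d\Phi_s)^{-1}\partial_s\Phi_s$. This is a tangent field on $\mathcal M$. Let $\delta,\nu,\alpha$ be numbers such that, for all $k,t,J,s$,
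$$|w-1|\le\delta,\qquad\|w-1\|\le\nu,\qquad|Y_s-X_J|\le\alpha r.\tag{12}$$
Sections 7.3 and 7.4 use only (12) and the independence of the layers. They therefore apply to the numerical scheme as well.

We say that the layer has *gap* $\gamma\in(0,1]$ if every $f\in L^2(\mu)$ with mean zero satisfies
$$\mathcal E(f):=\int\operatorname{Var}_{J,s}\big[f(\Phi_s^{-1}y)\big]\,\mu_{t_k}(dy)\ge\gamma\|f\|^2.$$

**Lemma 2.** *Suppose that every layer has gap $\gamma$, that $\delta\le\gamma/8$, and that $|R_{t_0}-1|\le\delta_0$. Then, for all $t\in[t_0,T]$,*
$$\mathbb E(R_t-1)^2\le2\delta_0^2+75K\nu^2/\gamma,$$
*provided that the right side is at most one.*

*Proof.* For $y\in\mathcal M_{t_k}$, let $g_k(y)$ be the mean of $R_{t_k}(y)$ over the shears. Let $\bar g_k$ and $d_k$ be the mean and standard deviation of $g_k$ under $\mu_{t_k}$. Since $\mathbb E_\omega R_t^2=\int R_t\,d\mu_t$, we have $\bar g_k=\mathbb ER_{t_k}^2$.

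Abbreviate $g=g_{k-1}$, $\bar g=\bar g_{k-1}$, $d=d_{k-1}$ and $f=g-\bar g$. For $t\in(t_{k-1},t_k]$, independence of the layers gives
$$\begin{aligned}\mathbb ER_t^2=\mathbb E\!\int w^2g\,d\mu&=\bar g\,\mathbb E\!\int w^2d\mu+\mathbb E\!\int(w^2-1)f\,d\mu\\&\le(1+\nu^2)\bar g+3\nu d\le(1+\nu^2)\bar g+\frac\gamma4d^2+\frac{9\nu^2}\gamma.\end{aligned}\tag{13}$$

For a function $f'$ that may depend on $(J,s)$, put $Qf'(y)=\mathbb E_{J,s}f'(\Phi_s^{-1}y)$. Then
$$g_k=Q(wg)=\bar g+Qf+Q((w-1)f)+\bar g\,Q(w-1).$$
In $L^2(\mu_{t_k})$, Jensen's inequality gives $\|Qf'\|^2\le(1+\delta)\mathbb E\|f'\|^2$. For the main term, the gap gives
$$\|Qf\|^2=\mathbb E\!\int f^2w\,d\mu-\mathcal E(f)\le(1+\delta-\gamma)d^2.$$
Hence
$$d_k\le(1-\gamma/2+2\delta)d+2\nu\bar g\le(1-\gamma/4)d+2\nu\bar g.$$
By convexity of the square,
$$d_k^2\le(1-\gamma/4)d^2+16\nu^2\bar g^2/\gamma.$$

Add this to (13) with $t=t_k$. The quantity $\bar g_k+d_k^2$ increases by at most $75\nu^2/\gamma$ in each layer, as long as its previous value is at most two. It starts at no more than $1+2\delta_0^2$. Induction bounds it at every grid point, and (13) covers the intermediate heights. Finally, $\mathbb E(R_t-1)^2=\mathbb ER_t^2-1$. ∎

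### 7.4 The gap of one layer

The first step writes every centered function as an average of derivatives along the shears.

**Lemma 3.** *There is $A\ge1$, independent of $K$ and $k$, with the following property. For every smooth $f$ on $\mathcal M$ with $\int f\,d\mu=0$, there are smooth functions $z_J$ such that $\mathbb E_J[X_Jz_J]=f$ and $\mathbb E_JB_J^2\le A^2\|f\|^2$, where*
$$B_J^2=\|X_Jz_J\|^2+\tau^{-2}\|z_J\|^2+r^2D^{-1}\|\nabla z_J\|^2.$$
*In setting (C) we can take $A^2=CL^{5/2}$.*

*Proof.* Let $\sigma$ be the Euclidean surface measure on $\mathcal M$ and $\mathbf n$ its outer normal. Let $S=\mathrm d\mathbf n$ be the shape operator, extended by $S\mathbf n=0$. Put $\xi=e^{U-h}|\nabla h|$. Then $X_J=\xi J\mathbf n$, and the coarea formula gives $d\mu\propto\xi^{-1}d\sigma$.

*Construction.* We have $\|J\|\le1$, and the law of $J$ is orthogonally invariant. Hence
$$\mathbb E[J_{ij}J_{kl}]=p(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}),\qquad p\ge c/D.\tag{14}$$
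The bound on $p$ follows from Markov's inequality and the standard estimate $\mathbb E\|\Xi\|\le3\sqrt D$.

Since $\int f\xi^{-1}d\sigma=0$, we can solve $\Delta u=f/\xi$ on $\mathcal M$. Let $H=\operatorname{Hess}u$, and set $z_J=p^{-1}\langle J\mathbf n,\nabla u\rangle$. Differentiating along $\mathcal M$ gives
$$\nabla z_J=p^{-1}(HJ\mathbf n-SJ\nabla u),\qquad X_Jz_J=\xi p^{-1}\big(\langle J\mathbf n,HJ\mathbf n\rangle-\langle J\nabla u,SJ\mathbf n\rangle\big).$$
By (14), the first inner product has mean $p\operatorname{tr}H$. The second has mean
$$p\big(\operatorname{tr}S\,\langle\nabla u,\mathbf n\rangle-\langle\mathbf n,S\nabla u\rangle\big)=0.$$
So $\mathbb E_J[X_Jz_J]=\xi\Delta u=f$.

*Pointwise bounds.* The matrix $J$ is $\Xi$ times a scalar that is at most $D^{-1/2}$. The vector $\Xi\mathbf n$ is standard normal in the tangent space, so
$$\mathbb E\langle\Xi\mathbf n,H\Xi\mathbf n\rangle^2=(\operatorname{tr}H)^2+2\|H\|_F^2.$$
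For a unit tangent vector $y$, the tangential part of $\Xi y$ is standard normal on $\{y,\mathbf n\}^\perp$ and independent of $\Xi\mathbf n$. Hence $\mathbb E\langle\Xi y,S\Xi\mathbf n\rangle^2\le\|S\|_F^2$. Together with (14), these estimates give
$$\begin{aligned}\mathbb E_Jz_J^2&\le CD|\nabla u|^2,\\ \mathbb E_J(X_Jz_J)^2&\le C\xi^2\big((\Delta u)^2+\|H\|_F^2+\|S\|_F^2|\nabla u|^2\big),\\ \mathbb E_J|\nabla z_J|^2&\le CD\big(\|H\|_F^2+\|S\|_F^2|\nabla u|^2\big).\end{aligned}\tag{15}$$

*Setting (G).* Here $\mathcal M$ is a round sphere of radius $r$. Identity (2) gives $\int\|H\|_F^2d\sigma\le\int(\Delta u)^2d\sigma$. The first nonzero eigenvalue of $-\Delta$ is $(D-1)/r^2$, so $\int|\nabla u|^2d\sigma\le r^2\int(\Delta u)^2d\sigma$. The quantities $\xi^{\pm1}$ and $r^{\pm1}$ are bounded on the compact shell $\{t_0\le\eta\le T\}$. Thus (15) yields a finite $A$ that does not depend on the grid.

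*Setting (C).* Now $\xi=|\nabla h|$, and $2h\le|\nabla h|^2\le2Lh$ gives $r\le\xi\le\sqrt L\,r$. The principal curvatures lie in $[1/\xi,L/\xi]$. Therefore
$$\|S\|_F^2\le DL^2\xi^{-2},\qquad\operatorname{Ric}\succeq(D-2)\xi^{-2}\succeq\tfrac13D\xi^{-2}.\tag{16}$$
Put $\mathcal B=(\Delta u)^2+\|H\|_F^2+D\xi^{-2}|\nabla u|^2$. By (2) and (16), $\int\mathcal B\,d\sigma\le4\int f^2\xi^{-2}d\sigma$. Since $d\mu\propto\xi^{-1}d\sigma$, it follows that
$$\int\xi^2\mathcal B\,d\mu\le4\,\frac{\max\xi}{\min\xi}\,\|f\|^2\le4\sqrt L\,\|f\|^2.$$
By (15), (16) and $\tau=1/L$, we have $\mathbb E_JB_J^2\le CL^2\int\xi^2\mathcal B\,d\mu$. This proves the claim. ∎

**Lemma 4.** *There is an absolute constant $c\in(0,1)$ such that, if $(\delta+\alpha\sqrt D)A\le c$, then the layer has gap $\gamma=c/A^2$.*

*Proof.* The form $\mathcal E$ is continuous on $L^2(\mu)$, so we may assume that $f$ is smooth. Fix $J$, take $z=z_J$ from Lemma 3, and let $\chi(s)=6s(\tau-s)/\tau^3$. This is a probability density on $[0,\tau]$ that vanishes at both ends, with $\chi\le2/\tau$ and $|\chi'|\le6/\tau^2$.

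For $y\in\mathcal M_{t_k}$, put $x_s=\Phi_s^{-1}y$. Then $\partial_sx_s=-Y_s(x_s)$. The function $\Theta_s=\chi(s)\,Y_sz-\chi'(s)\,z$ therefore satisfies
$$\int_0^\tau\Theta_s(x_s)\,ds=-\big[\chi(s)z(x_s)\big]_0^\tau=0.\tag{17}$$
By (12) and $\alpha\sqrt D\le1$, we also have $\|\Theta_s\|\le CB_J/\tau$.

Let $w_s$ be the function $w$ for $\Phi_s$, and consider
$$I_J=\int\!\!\int_0^\tau f(x_s)\Theta_s(x_s)\,ds\,\mu_{t_k}(dy)=\int_0^\tau\!\!\int f\,\Theta_s\,w_s\,d\mu\,ds.$$
In the second expression, replace $w_s$ by $1$ and then $Y_s$ by $X_J$. Since $\int\chi=1$ and $\int\chi'=0$, the bounds (12) give
$$\Big|I_J-\int f\,X_Jz\,d\mu\Big|\le C(\delta+\alpha\sqrt D)\,B_J\|f\|.$$
In the first expression, (17) allows us to subtract from $f(x_s)$ its mean over $s$. The Cauchy–Schwarz inequality and $w_s\le2$ then give
$$|I_J|\le CB_J\,\mathcal E_J^{1/2},\qquad\mathcal E_J=\int\operatorname{Var}_s[f(x_s)]\,\mu_{t_k}(dy).$$

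Now average over $J$. By the law of total variance, $\mathbb E_J\mathcal E_J\le\mathcal E(f)$. Lemma 3 thus yields
$$\|f\|^2\le C(\delta+\alpha\sqrt D)A\|f\|^2+CA\|f\|\,\mathcal E(f)^{1/2}.$$
For small $c$, the first term on the right is at most $\|f\|^2/2$, and the claim follows. ∎

### 7.5 Estimates for the geodesic flow

**Lemma 5.** *In setting (G), with $U$, $t_0$ and $T$ fixed, (12) holds with $\delta,\nu,\alpha=O(1/K)$. In setting (C), if $\ell(D+L)\le c$, it holds with*
$$\delta\le C(D+L)\ell,\qquad\nu^2\le CL^{7/2}D\ell^2,\qquad\alpha\le CL^{3/2}\ell.\tag{18}$$

*Proof.* Let $\Omega$ be the largest oscillation of $\phi$ on a level set $\mathcal M_t$, and let $\mathcal V$ be the largest value of $\operatorname{Var}_{\mu_t}\phi$, both over $t\in[t_0,T]$. By (5), $\partial_t\log Z_t=\int\phi\,d\mu_t$. Hence
$$\log w=\int_{t_{k-1}}^t\Big(\phi(\theta_{t'})-\int\phi\,d\mu_{t'}\Big)\,dt'.$$
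If $\Omega\ell\le1/2$, then $|w-1|\le2|\log w|\le2\Omega\ell$. When the curve starts from $\mu$, the law of $\theta_{t'}$ has density at most two with respect to $\mu_{t'}$. Minkowski's inequality then gives $\|w-1\|^2\le8\mathcal V\ell^2$.

Next, let $\varphi_t$ be the flow of the time-dependent field $a+s\beta_k(t)X_J$, started at time $t_{k-1}$. On $\mathcal M$ it agrees with the layer map. Variation of constants and the identity $[X_J,X_J]=0$ give
$$Y_s=\int\beta_k(t)\,\varphi_t^*X_J\,dt,\qquad\partial_t\,\varphi_t^*X_J=\varphi_t^*[a,X_J].$$
By Grönwall's inequality, with suprema taken over the layer,
$$|Y_s-X_J|\le\ell\,\exp\big(\ell\sup\|\mathrm da\|+\tau\sup\|\mathrm dX_J\|\big)\,\sup|[a,X_J]|.\tag{19}$$
In setting (G), all these quantities are bounded by compactness, uniformly over $\|J\|\le1$. This proves the first claim.

In setting (C), consider a point with $2h=r^2$, and put $\psi=\langle\theta,\nabla h\rangle$. Convexity gives $|\theta|\le r$ and $\psi\ge\max(|\theta|^2,r^2/2)$, so $0<\lambda\le2$. From
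$$\nabla\lambda=\big((2-\lambda)\nabla h-\lambda\nabla^2h\,\theta\big)/\psi$$
we obtain $|\nabla\lambda|\le2L|\theta|/\psi$. Thus $|\nabla\lambda|\le4L/r$ and $|\theta||\nabla\lambda|\le2L$. It follows that
$$\|\mathrm da\|\le4L,\qquad\|\mathrm dX_J\|\le L,\qquad|[a,X_J]|\le6L^{3/2}r.$$
Inserting these in (19) gives the bound on $\alpha$.

Finally, $\phi=D\lambda+\langle\theta,\nabla\lambda\rangle-2h$, and $h$ is constant on level sets. So $\Omega\le2D+4L$, which gives the bound on $\delta$.

Apply (2) and (16) to an eigenfunction of $-\Delta$ on the level set. This shows that its first nonzero eigenvalue is at least $D/(3Lr^2)$. The density of $\mu_t$ with respect to normalized surface measure is at most $\sqrt L$. The Poincaré inequality therefore gives
$$\operatorname{Var}_{\mu_t}\lambda\le\sqrt L\cdot\frac{3Lr^2}D\cdot\frac{16L^2}{r^2}=\frac{48L^{7/2}}D.$$
Hence $\mathcal V\le CL^{7/2}D$, which gives the bound on $\nu$. ∎

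### 7.6 Theorem 1

For $t\le t_0$, we have $R_t=e^{-U(e^t\omega)}/\mathbb E_\omega e^{-U(e^t\omega)}$. By continuity of $U$, we can choose $t_0$ so that $|R_t-1|\le\varepsilon/2$ for all such $t$. Choose $T>t_0$ with $\pi(\eta>T)\le\varepsilon$.

The constant $A$ of Lemma 3 is now fixed. By Lemma 5, for large $K$ the hypotheses of Lemmas 4 and 2 hold with $\gamma=c/A^2$. Therefore $\mathbb E(R_t-1)^2\le\varepsilon^2/2+O(1/K)$, uniformly in $t\le T$. Lemma 1 completes the proof. ∎

### 7.7 Theorem 2

**The modified target.** The function $V$ in (9) is convex, with $0\le V\le\kappa|\theta|^2/2$ and $|\nabla V|^2\le2\kappa V$. We have
$$\nabla^2h=I+\zeta'\,\nabla^2V+\varepsilon^{-1}\zeta''\,\nabla V\nabla V^\top.$$
Here $0\le\zeta'\le1$, and $\zeta''$ vanishes unless $V\le3\varepsilon/2$. So $I\preceq\nabla^2h\preceq7\kappa I$. For $|\theta|\le e^{t_0}$ we have $V\le\varepsilon/2$, and hence $h=|\theta|^2/2$.

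Also $0\le U-h\le\varepsilon$. With $Z_h=\int e^{-h}$ and $\pi_h=e^{-h}/Z_h$, this gives
$$\mathrm{TV}(\pi,\pi_h)\le\varepsilon,\qquad1\le Z_h/Z\le e^\varepsilon.$$
Since $4\varepsilon+\varepsilon=5\varepsilon$ and $2\varepsilon e^\varepsilon+e^\varepsilon-1\le5\varepsilon$, it suffices to verify the hypotheses of Lemma 1 for $\pi_h$. This is setting (C).

**The tail.** Convexity gives $h(\theta/2)\le h(\theta)/2$, so $\int e^{-h/2}\le2^DZ_h$. By Markov's inequality,
$$\pi_h(\eta>T)=\pi_h\big(h>2D+2\log(1/\varepsilon)\big)\le(2/e)^D\varepsilon\le\varepsilon.$$

**The weights.** We have $R_t=1$ for $t\le t_0$. Put $\Lambda=T-t_0$, so that $1\le\Lambda\le C\log(\kappa D/\varepsilon)$ and $\ell=\Lambda/K$.

By Lemma 3, $A^2=CL^{5/2}$, and so $\gamma=cL^{-5/2}$. By (18), the conditions $(\delta+\alpha\sqrt D)A\le c$ and $\delta\le\gamma/8$ both hold once $\ell\le c/(DL^{7/2})$. The assumed bound on $K$ implies this. Lemmas 4 and 2 now give, for all $t\le T$,
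$$\mathbb E(R_t-1)^2\le\frac{75K\nu^2}\gamma\le\frac{CL^6D\Lambda^2}K\le\frac{\varepsilon^2}4,\tag{20}$$
if the constant in the theorem is large enough. ∎

**Sparse shears.** Let $J=\sum\pm(e_ie_j^\top-e_je_i^\top)$, where the sum runs over a uniformly random maximum matching of the coordinates and the signs are independent and uniform. Then $\|J\|\le1$ and (14) holds.

The Gaussian law was used beyond these two facts only in the second line of (15). Replace that line by the inequality $|X_Jz_J|\le\xi|\nabla z_J|$. This gives $A^2=CDL^{5/2}$, and the proof above goes through with $K$ larger by a factor $D$.

### 7.8 Theorem 3

In this proof $\Gamma$ denotes a fixed polynomial in $(D,\kappa,M,1/\varepsilon)$ that may increase from line to line. On $\{t_0-1\le\eta\le T+1\}$, the quantities $|\theta|^{\pm1}$ and $1/\langle\theta,\nabla h\rangle$ and the first three derivatives of $h$ are bounded by $\Gamma$. By implicit differentiation, so are the first three derivatives of $\mathcal R=\mathcal R_{t_{k-1}}$.

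**One step.** Write $X=J\nabla h$. For a step size $0\le u\le1/\Gamma$, compare $\Psi_u(x)=\mathcal R(x+uX(x))$ with the exact flow $F_u$ of $X$ on $\mathcal M$. Both maps equal the identity at $u=0$. Both have $u$-derivative $X$ there, because $X$ is tangent to $\mathcal M$. Their second $u$-derivatives, and the differentials of these along $\mathcal M$, are bounded by $\Gamma$. Taylor's theorem gives
$$|\Psi_u-F_u|+\|\mathrm d\Psi_u-\mathrm dF_u\|\le\Gamma u^2,\qquad|\partial_u\Psi_u-\partial_uF_u|\le\Gamma u.$$

The flow $F_u$ preserves $\mu$ and satisfies $\partial_uF_u=X\circ F_u=\mathrm dF_u\,X$. The singular values of $\mathrm dF_u$ lie in $[e^{-Lu},e^{Lu}]$. So $\Psi_u$ is a local diffeomorphism of $\mathcal M$. As $\mathcal M$ is compact and simply connected, it is a diffeomorphism. The same comparison gives
$$\|(\mathrm d\Psi_u)^{-1}\|\le e^{Lu+\Gamma u^2},\qquad|\Psi_u^*X-X|\le\Gamma u^2,\qquad|(\mathrm d\Psi_u)^{-1}\partial_u\Psi_u-X|\le\Gamma u.$$
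The Jacobian of $\Psi_u$ relative to $\mu$ is the product of the singular values of $\mathrm d\Psi_u$, multiplied by $|\nabla h|/|\nabla h\circ\Psi_u|$. The corresponding expression for $F_u$ equals one, so its logarithm is at most $\Gamma u^2$ in absolute value.

**One layer.** Take $u=s/P$ with $P\ge\Gamma$. The layer map is $\mathcal R_t\circ\Psi_u^P$, a diffeomorphism from $\mathcal M$ to $\mathcal M_t$. The whole scheme is therefore a piecewise smooth bijection of $\mathbb R^D$.

Since $Ls\le1$, we have $\|(\mathrm d\Psi_u^j)^{-1}\|\le C$ for $j\le P$. Telescoping gives $|(\Psi_u^j)^*X-X|\le\Gamma/P$. The radial move does not depend on $s$, so the chain rule gives
$$Y_s=\frac1P\sum_{j=0}^{P-1}(\Psi_u^j)^*\big[(\mathrm d\Psi_u)^{-1}\partial_u\Psi_u\big],\qquad|Y_s-X|\le\Gamma/P.$$
The logarithm of the Jacobian of $\Psi_u^P$ relative to $\mu$ is also at most $\Gamma/P$ in absolute value.

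The map $\mathcal R_t$ is the flow of $a$, so it is covered by Lemma 5 with $s=0$. As $\ell\ge1/K$, the choice $P\ge\Gamma K$ makes (18) valid for the numerical layers, with larger absolute constants. Lemmas 2–4 apply unchanged and give (20), where $R_t$ is now the density of $\mu_t$ relative to the law of the numerical trajectory at height $t$. With $W_t=Z_tR_t$, formula (6) still holds.

**The computed weight.** In terms of the height $t$ and the Euclidean direction $\omega'=\theta/|\theta|$, Lebesgue measure is $|\theta|^D\lambda\,dt\,d\omega'$. A radial move therefore multiplies $W$ by exactly (10). The computed weight $\tilde W$ omits only the Jacobians of the maps $\Psi_u^P$, so $|\log(\tilde W_t/W_t)|\le K\Gamma/P$.

For $P\ge\Gamma_0K/\varepsilon$ with $\Gamma_0$ large enough, this gives $|\tilde W_t/W_t-1|\le\varepsilon/2$, which proves the claim about the density. Together with (20), it also gives $\mathbb E|\tilde W_t/Z_t-1|\le\varepsilon$ for all $t\le T$. The proof of Lemma 1 now applies with $\tilde W$ as the pilot weight, and (7) follows as in Section 7.7. ∎
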